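\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\ML}{\mathcal E}
\newcommand{\step}[2]{\par\smallskip\noindent{\bf\underline{Step #1.}} \emph{#2}}

\begin{document}
\title[Sharp stability regions for mixed monotone impulses]{Sharp stability regions for Hilfer fractional evolution equations with mixed monotone impulses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A mixed monotone impulse has an increasing part, of slope at most $a$, and a decreasing part, of slope at most $b$ in size. For Hilfer evolution equations in $L^2$ with a self-adjoint operator and impulses at least $h$ apart, we ask for which $(a,b)$ the solution is Lipschitz in its initial value, uniformly in the number and position of the impulses. For a linear flow the exact region is a rectangle, whereas the coupled quasi solutions stay close only on a triangle. For scalar Riemann--Liouville equations, and scalar Caputo equations without a linear term, the rectangle survives every dissipative Lipschitz nonlinearity. In dimension at least two such nonlinearities reduce it to a square, which is the single point $(0,0)$ for every positive Hilfer type. This loss does not occur for first order equations.
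\end{abstract}
\subjclass[2020]{34A08; 34A37; 34G20; 45M10}
\keywords{Impulsive system; Hilfer fractional derivative; mixed monotone operator; dwell time}
\maketitle

\section{Literature Motivation}

Guo and Lakshmikantham \cite{GL} introduced coupled fixed points for operators that increase in one argument and decrease in the other. Chen and Li \cite{CL} applied the resulting iteration to impulsive evolution equations. Raghavan and Sukavanam \cite{RS} carried it over to the system
\begin{equation}\label{sys}
\left\{\begin{array}{l}
D^{\mu,\nu}_{0+}x(t)+Ax(t)=g(t,x(t),x(t)),\quad t\ne t_k,\\[2pt]
\Delta I^{1-\lambda}_{t_k}x(t_k)=\phi_k(x(t_k),x(t_k)),\quad k=1,2,\ldots,\\[2pt]
I^{1-\lambda}_{0+}x(0)=x_0.
\end{array}\right.
\end{equation}
Here $D^{\mu,\nu}_{0+}$ is the Hilfer derivative of order $0<\mu<1$ and type $0\le\nu\le1$, $\lambda=\mu+\nu-\mu\nu$, and each $\phi_k$ is mixed monotone. They treat finitely many impulses. Their estimates add the contributions of the two arguments of $\phi_k$, and their condition \cite[(3.7)]{RS} adds these again over all $k$. This raises a question: \emph{how large may the increasing and the decreasing parts really be, if the estimates are not to depend on the number of impulses?}

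Let $a$ and $b$ bound the slopes of the two parts. Suppose that $t_{k+1}-t_k\ge h$, that $A$ is self-adjoint with $\omega=\min\sigma(A)\ge0$, and that $g$ is dissipative. For a first order equation one multiplies the Lipschitz constants of the flow and of the jumps. The exact condition is then
\begin{equation}\label{classical}
a\le e^{\omega h}-1,\qquad b\le e^{\omega h}+1,
\end{equation}
in every dimension. Dwell time conditions for general linear first order systems are given by Briat, Ferrante and Prieur \cite{BFP}. The multiplication argument does not apply to \eqref{sys}, whose solution depends on the whole past and, when $\lambda<1$, is unbounded after each nonzero impulse.

Sufficient conditions for the stability of impulsive fractional systems were obtained by Wu and Hei \cite{WH}, by Agarwal, Hristova and O'Regan \cite{AHO}, by Bohner and Hristova \cite{BH}, and for the Hilfer derivative by Raghavan, Sukavanam and Zhai \cite{RSZ}. In part of this literature, for example \cite{BH}, the derivative is restarted at each impulse. For \eqref{sys} with $A=0$, $g=0$ and identical linear impulses at equal distances, the values $x(t_k)$ solve a discrete Abel equation. Its stability is decided by a generating function, as in Lubich \cite{Lu}. We know of no exact condition that allows irregular times and varying nonlinear impulses.

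Our answer involves a Mittag-Leffler kernel and two sums,
\[
S_\omega(t)=t^{\lambda-1}\ML_{\mu,\lambda}(-\omega t^\mu),\quad
\Sigma_+=\sum_{n\ge1}S_\omega(nh),\quad \Sigma_-=\sum_{n\ge1}(-1)^{n-1}S_\omega(nh),
\]
the second in Abel's sense. With the convention $0\cdot\infty=0$, the following conditions are necessary and sufficient for a uniform estimate in $E=L^2(\Lambda)$.
\begin{center}\small
\begin{tabular}{lll}
\hline
Solutions, $g=g(t)$ & $a\Sigma_+\le1$, $b\Sigma_-\le1$ & Theorem \ref{T1}\\
Coupled quasi solutions, $g=g(t)$ & $(a+b)\Sigma_+\le1$ & Corollary \ref{C1}\\
Solutions, dissipative $g$, $\dim E=1$ & $a\Sigma_+\le1$, $b\Sigma_-\le1$ & Theorem \ref{T2}\\
Solutions, dissipative $g$, $\dim E\ge2$ & $\max(a,b)\Sigma_+\le1$ & Theorem \ref{T3}\\
\hline
\end{tabular}
\end{center}
The third line is proved for $\nu=0$, and for $\nu=1$ with $\omega=0$. The others hold for all $\nu$ and $\omega$. Thus $a$ and $b$ add up only for the quasi solutions. The last line reflects an effect of memory: a term that does no work can reverse the sign of an impulse and leave the past almost unchanged.

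Several ideas come from other subjects. Realizing a completely monotone kernel by a symmetric system is standard for relaxation systems (Willems \cite{Wi}), and Lemma \ref{BS} is a form of the Birman--Schwinger principle. For $\omega=0$, the constant $\Sigma_-$ also appears in the sharp bounds of Carneiro and Vaaler \cite{CV} for Hermitian forms on separated points. The crossing argument of Lemma \ref{planar} is in the spirit of Matano \cite{Ma} and Fomin \cite{Fo}.

Section 2 fixes the assumptions and the preliminary lemmas, and Section 3 proves the four statements. Section 4 discusses their scope, and Section 5 gives examples.

\section{Essential notions}

Let $E=L^2(\Lambda)\ne\{0\}$ be the real $L^2$ space of a $\sigma$-finite measure, with the pointwise order. This includes $\R^d$. Fix $h>0$ and $a,b\ge0$. The following assumptions hold throughout.

\smallskip\noindent
$A(1)$. The operator $A$ is self-adjoint and $\omega=\min\sigma(A)\ge0$.

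\noindent
$A(2)$. $t_0=0$ and $t_{k+1}-t_k\ge h$ for all $k\ge0$.

\noindent
$A(3)$. Whenever $y_1\le y_2$ and $z_2\le z_1$,
\[
0\le\phi_k(y_2,z_2)-\phi_k(y_1,z_1)\le a(y_2-y_1)+b(z_1-z_2).
\]
$A(4)$. The map $F(t,x)=g(t,x,x)$ is continuous, Lipschitz in $x$ uniformly in $t$, and dissipative: $\langle F(t,x)-F(t,\tilde x),x-\tilde x\rangle\le0$.
\smallskip

No bound is placed on the Lipschitz constant. Finitely many impulses are covered by taking $\phi_k=0$ for large $k$.

Let $\ML_{\mu,\lambda}(z)=\sum_{n\ge0}z^n/\Gamma(\mu n+\lambda)$. For $\alpha\in\R$ and $t>0$ put
\[
S_\alpha(t)=t^{\lambda-1}\ML_{\mu,\lambda}(-\alpha t^\mu),\qquad
K_\alpha(t)=t^{\mu-1}\ML_{\mu,\mu}(-\alpha t^\mu).
\]
Their Laplace transforms are $s^{\mu-\lambda}/(s^\mu+\alpha)$ and $1/(s^\mu+\alpha)$. Hence
\begin{equation}\label{res}
S_\alpha-S_{\alpha+C}=C\,K_{\alpha+C}*S_\alpha,\qquad
K_\alpha-K_{\alpha+C}=C\,K_{\alpha+C}*K_\alpha .
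\end{equation}
By Schneider \cite{Sc}, $\ML_{\mu,\lambda}(-t)$ is completely monotone for $0<\mu\le1$ and $\lambda\ge\mu$. This property is preserved by composition with $t^\mu$ and by multiplication with $t^{\lambda-1}$, since $\lambda\le1$. So for $\alpha\ge0$ both kernels are completely monotone. In particular they are positive and nonincreasing, and
\[
S_\alpha(t)=\int_{[0,\infty)}e^{-rt}\,d\rho_\alpha(r)
\]
for a positive measure $\rho_\alpha$. By \eqref{res} both kernels decrease with $\alpha\ge0$. The operators given by the spectral theorem therefore satisfy $\|S_A(t)\|=S_\omega(t)$ and $\|K_A(t)\|=K_\omega(t)$. They are the operators $S_{\mu,\nu}$ and $K_\mu$ of \cite{RS}, and they preserve order if $e^{-tA}$ does.

\begin{definition}[\cite{DA,RS}]
A \emph{mild solution} of \eqref{sys} is a function $x$ such that $(t-t_k)^{1-\lambda}x(t)$ is continuous on each $(t_k,t_{k+1}]$, has a limit at $t_k^+$, and
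\begin{multline}\label{mild}
x(t)=S_A(t)x_0+\sum_{0<t_i<t}S_A(t-t_i)\phi_i(x(t_i),x(t_i))\\
+\int_0^tK_A(t-s)F(s,x(s))\,ds .
\end{multline}
\end{definition}

Thus $x(t_k)$ is the value just before the $k$-th impulse. Successive approximation on one interval after another gives a unique mild solution. All our statements concern \eqref{mild}. See Webb \cite{We} for the difficulties in identifying impulsive integral equations with differential ones.

\begin{definition}
Fix $A,\mu,\nu,h$. The pair $(a,b)$ is \emph{admissible} for a class of functions $g$ if there is a constant $N$ such that
\[
\|x(t_k)-\tilde x(t_k)\|\le N\|x_0-\tilde x_0\|,\qquad k\ge1,
\]
for any two mild solutions of any system \eqref{sys} that satisfies $A(2)$ and $A(3)$ and has $g$ in the class.
\end{definition}

\begin{lemma}[\cite{YGD}]\label{Gr}
Let $w,f\ge0$ be integrable on $(0,T]$ and suppose that $w(t)\le f(t)+C\int_0^t(t-s)^{\mu-1}w(s)\,ds$ there. Then
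\[
w(t)\le f(t)+C'\int_0^t(t-s)^{\mu-1}f(s)\,ds,
\]
where $C'$ depends only on $C,\mu,T$.
\end{lemma}

For $|\zeta|<1$ and $\alpha\ge0$ let $G_\alpha(\zeta)=\sum_{n\ge1}S_\alpha(nh)\zeta^n$. As $\zeta$ increases from $0$ to $1$,
\begin{equation}\label{Sigma}
\pm G_\omega(\pm\zeta)=\int\frac{\zeta\,d\rho_\omega(r)}{e^{hr}\mp\zeta}
\quad\text{increases to}\quad
\Sigma_\pm=\int\frac{d\rho_\omega(r)}{e^{hr}\mp1}.
\end{equation}
So $0<\Sigma_-<\Sigma_+\le\infty$. The sum $\Sigma_+$ is finite exactly when $S_\omega$ is integrable, that is, when its Laplace transform is bounded near $0$. Hence
\begin{equation}\label{finite}
\Sigma_+<\infty\iff \nu=0\text{ and }\omega>0 .
\end{equation}
For $\omega=0$ we have $\Sigma_-=\eta(1-\lambda)h^{\lambda-1}/\Gamma(\lambda)$. Here $\eta(s)=\sum_{n\ge1}(-1)^{n-1}n^{-s}$ is the Dirichlet eta function, with $\eta(0)=1/2$.

\begin{lemma}\label{mono}
If $\alpha\ge\omega$ and $0<\zeta<1$, then $\pm G_\alpha(\pm\zeta)\le\Sigma_\pm$.
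\end{lemma}
\begin{proof}
For the upper sign use $S_\alpha\le S_\omega$. For the lower sign, cut the convolution in \eqref{res} into intervals of length $h$. This shows that $G_\alpha(-\zeta)-G_\omega(-\zeta)$ equals
\[
(\alpha-\omega)\zeta\int_0^h\Big(\sum_{i\ge0}(-\zeta)^iK_\alpha(h-s+ih)\Big)\Big(\sum_{j\ge0}(-\zeta)^jS_\omega(s+jh)\Big)ds .
\]
Both series alternate and have terms decreasing in size, so both are nonnegative.
\end{proof}

\begin{lemma}\label{sector}
For $x,\tilde x\in E$ there is a measurable $c:\Lambda\to[-b,a]$ such that $\phi_k(x,x)-\phi_k(\tilde x,\tilde x)=c\,(x-\tilde x)$.
\end{lemma}
\begin{proof}
Put $u=x-\tilde x$ and $y=\min(x,\tilde x)$. By $A(3)$,
\[
\phi_k(x,x)-\phi_k(y,y)=[\phi_k(x,x)-\phi_k(y,x)]-[\phi_k(y,y)-\phi_k(y,x)]
\]
lies between $-bu^+$ and $au^+$. Likewise $\phi_k(\tilde x,\tilde x)-\phi_k(y,y)$ lies between $-bu^-$ and $au^-$. Subtract, and note that $u^+u^-=0$.
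\end{proof}

The rectangle mentioned in the abstract is
\begin{equation}\label{rect}
a\Sigma_+\le1,\qquad b\Sigma_-\le1 .
\end{equation}

\begin{lemma}\label{BS}
Let $W$ be self-adjoint on a Hilbert space $\mathcal H$, with $0\le W\le I$ as a quadratic form. Let $B:E\to\mathcal H$ be bounded, with
\[
\zeta\|B^*(I\mp\zeta W)^{-1}B\|\le\Sigma_\pm\qquad(0<\zeta<1).
\]
Assume \eqref{rect}, and let $c$ be multiplication by a function with values in $[-b,a]$. Then $M=W+BcB^*$ satisfies
\[
I-M\ge(1-a\Sigma_+)(I-W),\qquad I+M\ge(1-b\Sigma_-)(I+W).
\]
In particular $\|M\|\le1$.
\end{lemma}
\begin{proof}
Apply $\|XX^*\|=\|X^*X\|$ to $X=(I\mp\zeta W)^{-1/2}B$ and let $\zeta\to1$. This gives $BB^*\le\Sigma_\pm(I\mp W)$ whenever $\Sigma_\pm$ is finite. If $\Sigma_+=\infty$, then $a=0$. Now use $-bBB^*\le BcB^*\le aBB^*$.
\end{proof}

\section{Main Results}

Let $x,\tilde x$ be mild solutions of the same system. Put $u=x-\tilde x$, $\beta_0=x_0-\tilde x_0$ and $w(t)=F(t,x(t))-F(t,\tilde x(t))$. By Lemma \ref{sector},
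\begin{equation}\label{diff}
u(t)=\sum_{0\le t_i<t}S_A(t-t_i)\beta_i+(K_A*w)(t),\qquad \beta_k=c_ku(t_k)\quad(k\ge1),
\end{equation}
with $-b\le c_k\le a$. In every admissible case we shall prove
\begin{equation}\label{est}
\|x(t_k)-\tilde x(t_k)\|\le S_\omega(h)\,\|x_0-\tilde x_0\|,\qquad k\ge1 .
\end{equation}
The constant is optimal, as the case $g=0$, $k=1$, $t_1=h$ shows.

If $w=0$, $t_k=kh$ and all $c_k$ equal a number $c$, then $u(t_k)=P^c_k(A)\beta_0$, where
\begin{equation}\label{gen}
\sum_{k\ge1}P_k^c(\alpha)\zeta^k=\frac{G_\alpha(\zeta)}{1-cG_\alpha(\zeta)} .
\end{equation}
The first theorem shows that these periodic systems, with $c=a$ and $c=-b$, decide the question for a linear flow.

\begin{theorem}\label{T1}
Let $g$ depend on $t$ only.
\begin{enumerate}
\item[(i)] If \eqref{rect} holds, then so does \eqref{est}. If both inequalities in \eqref{rect} are strict and $(\nu,\omega)\ne(1,0)$, then also $x(t_k)-\tilde x(t_k)\to0$.
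\item[(ii)] If \eqref{rect} fails, take $g=0$ and $t_k=kh$. For one of the choices $\phi_k(y,z)=ay$ and $\phi_k(y,z)=-bz$, some solution has $\limsup\|x(t_k)\|^{1/k}>1$.
\end{enumerate}
\end{theorem}
\begin{proof}
\step{1}{A state space for the memory.}
On the algebraic direct sum of copies of $E$ indexed by $s>0$, with inclusions $B_s$, define
\[
\langle B_sv,B_{s'}v'\rangle=\langle S_A(s+s')v,v'\rangle,\qquad W(t)B_sv=B_{s+t}v\quad(t\ge0).
\]
For real numbers $v_i$ and $\alpha\ge0$, the expression
\[
\sum_{i,j}S_\alpha(s_i+s_j+2t)v_iv_j=\int e^{-2rt}\Big(\sum_ie^{-rs_i}v_i\Big)^2d\rho_\alpha(r)
\]
is nonnegative and nonincreasing in $t$. Representing $A$ as a multiplication operator shows that the form is positive semidefinite and that $W(t)$ is a contraction. Let $\mathcal H$ be the completion modulo null vectors. Each $W(t)$ is self-adjoint on $\mathcal H$, and $B_s^*B_{s'}=S_A(s+s')$.

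Put $W=W(h)=W(h/2)^2$ and $B=B_{h/2}$. Then $\|B\|^2=S_\omega(h)$ and
\[
\zeta B^*(I\mp\zeta W)^{-1}B=\pm G_A(\pm\zeta).
\]
By Lemma \ref{mono}, Lemma \ref{BS} applies under \eqref{rect} to $M_k=W+Bc_kB^*$.

\step{2}{The estimate.}
For $k\ge1$ let $f_k=\sum_{i<k}B_{t_k-t_i-h/2}\,\beta_i$. Since $w=0$, \eqref{diff} gives
\[
u(t_k)=B^*f_k,\quad f_1=W(t_1-h)B\beta_0,\quad f_{k+1}=W(t_{k+1}-t_k-h)M_kf_k .
\]
Hence $\|f_k\|\le\|B\|\|\beta_0\|$, and \eqref{est} follows.

\step{3}{Decay.}
Suppose that $\varepsilon=\min(1-a\Sigma_+,1-b\Sigma_-)>0$. Then
\[
I-M_k^2\ge\varepsilon(I-M_k)\ge\varepsilon^2(I-W).
\]
So $\sum_k\langle(I-W)f_k,f_k\rangle<\infty$, and $(I-W^n)f_k\to0$ for each fixed $n$. Therefore
\[
\limsup_k\|u(t_k)\|\le\|W^nB\|\,\|f_1\|=S_\omega((2n+1)h)^{1/2}\|f_1\| .
\]
The right side tends to zero as $n\to\infty$, unless $\nu=1$ and $\omega=0$.

\step{4}{Sharpness.}
If \eqref{rect} fails, then by \eqref{Sigma} there are $c\in\{a,-b\}$ and $\zeta_0\in(-1,1)$ with $cG_\omega(\zeta_0)=1$. For $\alpha=\omega$ the function \eqref{gen} has a pole at $\zeta_0$. Hence $q^{-k}P_k^c(\omega)$ is unbounded for some $q>1$. Since $P_k^c$ is continuous and $\omega\in\sigma(A)$, we have $\|P_k^c(A)\|\ge|P_k^c(\omega)|$. The uniform boundedness principle gives $x_0$ for which $q^{-k}P_k^c(A)x_0$ is unbounded.
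\end{proof}

The mixed monotone method encloses the solutions with $\underline x_0\le x_0\le\overline x_0$ between \emph{coupled quasi solutions} $y\le z$. For $g=g(t)$, the function $y$ solves \eqref{mild} with initial value $\underline x_0$ and impulses $\phi_k(y(t_k),z(t_k))$. The function $z$ solves it with $\overline x_0$ and $\phi_k(z(t_k),y(t_k))$. This is the case $L=0$ of \cite{RS}, with an interval of initial values.

\begin{corollary}\label{C1}
Let $e^{-tA}$ preserve order and let $g=g(t)$. A bound
\[
\|z(t_k)-y(t_k)\|\le N\|\overline x_0-\underline x_0\|,
\]
uniform over $k$ and over all times and impulses satisfying $A(2)$ and $A(3)$, holds if and only if $(a+b)\Sigma_+\le1$.
\end{corollary}
\begin{proof}
Let $u$ solve \eqref{diff} with $w=0$, $\beta_0=\overline x_0-\underline x_0$ and $c_k=a+b$. By $A(3)$ and induction, $0\le z(t_k)-y(t_k)\le u(t_k)$. Equality holds on the right for $\phi_k(y,z)=ay-bz$. Apply Theorem \ref{T1} to the pair $(a+b,0)$.
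\end{proof}

Now let $g$ depend on the state. The bound $b\Sigma_-\le1$ rests on cancellation between successive impulses, and a damping term that varies in time could disturb this cancellation. The next two lemmas will exclude this in one dimension.

Call $H$ a \emph{chain matrix} if it is a symmetric, positive definite, tridiagonal $m\times m$ matrix with $H_{j,j+1}<0$. Let $e_1,\dots,e_m$ be the standard basis of $\R^m$, and put $\Pi=e_1e_1^T$. For bounded measurable $V\ge0$, let $U_V(t,s)$ be the evolution matrix of
\begin{equation}\label{chain}
\psi'=-(H+V(t)\Pi)\psi .
\end{equation}
For $t\ge s$ it is a Euclidean contraction. The system is cooperative, so Duhamel's formula gives
\begin{equation}\label{entry}
0\le U_V(t,s)\le e^{-(t-s)H}\quad\text{entrywise}.
\end{equation}

\begin{lemma}\label{planar}
Let $V$ and $\chi:\R\to\R^m$ be $2h$-periodic, and let $\chi$ solve \eqref{chain} off $h\mathbb Z$. Suppose that $\chi$ jumps by a positive multiple of $e_1$ at $0$ and by a negative multiple of $e_1$ at $h$. If $\chi_1(h^-)>0$, then $\chi_1\ge0$ on $(0,h)$.
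\end{lemma}
\begin{proof}
In the circle $\R/2h\mathbb Z$, replace the points $0$ and $h$ by closed intervals $I_+$ and $I_-$ on which $\chi$ performs its jump linearly. Then $\chi$ is Lipschitz on the enlarged circle $\mathbb T$. Define a continuous function $X$ on the annulus $\mathbb T\times[1,m+1]$ by $X(t,j)=\chi_j(t)$, $X(t,m+1)=0$, and linear interpolation in the second variable.

We claim that every component $O$ of $\{X>0\}$ meets $I_+\times\{1\}$. Suppose that $O$ does not. Put $\hat\chi_j(t)=\chi_j(t)$ if $(t,j)\in O$, and $\hat\chi_j(t)=0$ otherwise. The set $\{t:(t,j)\in O\}$ is a union of components of $\{\chi_j>0\}$. So $\hat\chi$ is Lipschitz, and $\frac12(|\hat\chi|^2)'=\langle\hat\chi,\chi'\rangle$ almost everywhere.

If $\hat\chi_j(t)>0$, then $\chi_{i}(t)\le\hat\chi_{i}(t)$ for $i=j\pm1$, because a positive neighbour belongs to $O$. Since $H_{j,j\pm1}<0$ and $V\ge0$,
\[
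\tfrac12(|\hat\chi|^2)'\le-\langle H\hat\chi,\hat\chi\rangle\quad\text{outside }I_+\cup I_- .
\]
The left side vanishes on $I_+$ and is nonpositive on $I_-$. Periodicity forces $\hat\chi\equiv0$. But $O$ contains a point $(t,j)$ with integer $j\le m$, by the linear interpolation. This proves the claim. In the same way every component of $\{X<0\}$ meets $I_-\times\{1\}$.

Suppose that $\chi_1(t)<0$ for some $t\in(0,h)$, and choose $t'\in(t,h)$ with $\chi_1(t')>0$. Then a path in $\{X>0\}$ joins $(t',1)$ to $I_+\times\{1\}$, and a path in $\{X<0\}$ joins $(t,1)$ to $I_-\times\{1\}$. Regard the annulus as part of a disc with boundary $\mathbb T\times\{1\}$. The end points occur on the boundary in the order $I_+,t,t',I_-$. So the two paths must meet, which is impossible.
\end{proof}

\begin{lemma}\label{block}
For $\gamma\in\R$ let $M_V=U_V(h/2,0)(I+\gamma\Pi)U_V(0,-h/2)$. Then
\[
\|M_V\|\le\max(1,\|M_0\|).
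\]
\end{lemma}
\begin{proof}
For $\gamma\ge0$ this follows from \eqref{entry}. Let $\gamma<0$. The function $\sigma(\theta)=\|M_{\theta V}\|$ is Lipschitz on $[0,1]$. It suffices to show that $\sigma'(\theta)\le0$ at every $\theta\in(0,1)$ where the derivative exists and $\sigma=\sigma(\theta)>1$.

Choose unit vectors $f,f'$ with $M_{\theta V}f=\sigma f'$ and $M_{\theta V}^Tf'=\sigma f$. On $[-h/2,h/2]\setminus\{0\}$ let
\begin{align*}
\psi'&=-(H+\theta V\Pi)\psi,&\psi(-h/2)&=f,&\psi(0^+)&=(I+\gamma\Pi)\psi(0^-),\\
\xi'&=(H+\theta V\Pi)\xi,&\xi(h/2)&=f',&\xi(0^-)&=(I+\gamma\Pi)\xi(0^+).
\end{align*}
Then $\psi(h/2)=\sigma f'$ and $\xi(-h/2)=\sigma f$. We have $\langle M_{\theta'V}f,f'\rangle\le\sigma(\theta')$, with equality at $\theta'=\theta$. The two sides therefore have the same derivative there, and Duhamel's formula gives
\begin{equation}\label{der}
\sigma'(\theta)=-\int_{-h/2}^{h/2}V(t)\psi_1(t)\xi_1(t)\,dt .
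\end{equation}
Moreover
\[
1<\sigma=\langle\psi(0^-),\xi(0^+)\rangle+\gamma\psi_1(0^-)\xi_1(0^+),
\]
and the first term on the right is at most $1$. Changing the signs of both $f$ and $f'$ if necessary, we obtain $\psi_1(0^-)<0<\xi_1(0^+)$. Define
\[
\chi(t)=\begin{cases}\sigma^{-t/h}\psi(t),&-h/2\le t\le h/2,\\
\sigma^{1-t/h}\xi(h-t),&h/2\le t\le3h/2.\end{cases}
\]
The two formulas agree at $h/2$, and $\chi(3h/2)=\sigma^{1/2}f=\chi(-h/2)$. So $\chi$ extends periodically. It solves an equation \eqref{chain} with the chain matrix $H+h^{-1}(\log\sigma)I$ and a nonnegative periodic potential. Its jumps are $\gamma\psi_1(0^-)e_1$ at $0$ and $\gamma\xi_1(0^+)e_1$ at $h$. Also $\chi_1(0^-)<0<\chi_1(h^-)$.

Lemma \ref{planar} thus applies to both $\chi$ and $-\chi(\cdot+h)$. It gives $\chi_1\ge0$ on $(0,h)$ and $\chi_1\le0$ on $(h,2h)$. Hence $\psi_1$ and $\xi_1$ are both nonnegative on $(0,h/2)$ and both nonpositive on $(-h/2,0)$. By \eqref{der}, $\sigma'(\theta)\le0$.
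\end{proof}

\begin{theorem}\label{T2}
Let $E=\R$ and $A=\omega$. Suppose that $\nu=0$, or that $\nu=1$ and $\omega=0$. Then $(a,b)$ is admissible for the class of all $g$ satisfying $A(4)$ if and only if \eqref{rect} holds. In that case \eqref{est} holds.
\end{theorem}
\begin{proof}
Necessity follows from Theorem \ref{T1}(ii). Assume \eqref{rect}. By $A(4)$ we have $w=-Vu$ in \eqref{diff}, with $V\ge0$ bounded and measurable.

\step{1}{Reduction to a chain.}
Write $K_\omega(t)=\int e^{-rt}d\rho(r)$. Let $\rho^{(n)}$ give the mass $\rho([\frac{j-1}n,\frac jn))$ to the point $j/n$, for $1\le j\le n^2$. Its Laplace transform $K^{(n)}$ satisfies $0\le K^{(n)}\le K_\omega$ and tends to $K_\omega$ pointwise.

Replace $K_\omega$ by $K^{(n)}$ in the linear equation \eqref{diff}, keeping $V$, $c_k$ and $\beta_0$. When $\nu=0$, replace $S_\omega=K_\omega$ as well. The new solutions converge to $u$ pointwise, by dominated convergence in the Neumann series. A majorant is the series for the original kernels with $|c_k|$, $|\beta_0|$ and $\|V\|_\infty$ in place of $c_k$, $\beta_0$ and $-V$. So it suffices to prove $|u(t_k)|\le S_\omega(h)|\beta_0|$ for the modified equation with $n$ large.

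Let $\kappa>0$ be the mass of $\rho^{(n)}$. In the basis of orthonormal polynomials of $\rho^{(n)}/\kappa$, taken with alternating signs, multiplication by $r$ is a chain matrix $H$. Then
\[
K^{(n)}(t)=\kappa\langle e^{-tH}e_1,e_1\rangle .
\]

\step{2}{The case $\nu=0$.}
By Duhamel's formula $u=\psi_1$, where
\[
\psi'=-(H+\kappa V\Pi)\psi,\quad\psi(0^+)=\kappa\beta_0e_1,\quad\psi(t_k^+)=(I+\kappa c_k\Pi)\psi(t_k^-).
\]
Put $W=e^{-hH}$ and $B=\kappa^{1/2}e^{-hH/2}e_1$. Here $\rho=\rho_\omega$, and $\rho^{(n)}$ arises by moving mass to the right or deleting it. Hence
\[
\zeta B^T(I\mp\zeta W)^{-1}B=\int\frac{\zeta\,d\rho^{(n)}(r)}{e^{hr}\mp\zeta}\le\Sigma_\pm .
\]
By Lemma \ref{BS}, $e^{-hH/2}(I+\kappa c_i\Pi)e^{-hH/2}=W+c_iBB^T$ is a contraction. By Lemma \ref{block}, so is the evolution of $\psi$ across $[t_i-h/2,t_i+h/2]$.

These intervals do not overlap, and the evolution between them is contractive. Thus $|\psi(t_k-h/2)|\le|\psi(h/2)|$. Using \eqref{entry} on $[0,h/2]$ and on $[t_k-h/2,t_k]$ gives
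\[
|u(t_k)|\le\kappa|e^{-hH/2}e_1|^2|\beta_0|=K^{(n)}(h)|\beta_0|\le S_\omega(h)|\beta_0| .
\]

\step{3}{The case $\nu=1$, $\omega=0$.}
Now $S_0\equiv1$, and \eqref{rect} says that $a=0$ and $b\le2$. So $|1+c_k|\le1$. We have $u=Y+\psi_1$, where
\[
Y(t)=\sum_{0\le t_i<t}\beta_i,\qquad\psi'=-H\psi-\kappa Vu\,e_1,\qquad\psi(0)=0 .
\]
The matrix $H^{-1}=\int_0^\infty e^{-tH}dt$ has positive entries. Let $p$ be the multiple of $H^{-1}e_m$ with $p_1=1$. Put $v_j=\psi_j/p_j$ for $1\le j\le m$, and put $v_0=-Y$, $v_{m+1}=0$ and $d_j=v_{j+1}-v_j$. Then $d_0=u$. Since $(Hp)_j=0$ for $j<m$ and $(Hp)_m>0$, the equation takes the form
\[
v_j'=-\ell_jd_{j-1}+r_jd_j\qquad(1\le j\le m),
\]
with $\ell_j,r_j\ge0$ and $\ell_1=\kappa V(t)$. Between impulses, almost everywhere,
\[
\frac d{dt}\sum_{j=0}^m|d_j|=\sum_{j=1}^m(\operatorname{sgn}d_{j-1}-\operatorname{sgn}d_j)(-\ell_jd_{j-1}+r_jd_j)\le0 .
\]
An impulse multiplies $d_0$ by $1+c_k$ and fixes the other $d_j$. The sum starts at $|\beta_0|$, so $|u(t)|\le|\beta_0|$ for all $t>0$.
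\end{proof}

In higher dimensions a dissipative term can rotate the state. The next lemma shows that a fast linear term, acting just before an impulse, changes that impulse and in the limit nothing else.

Fix $x_0$ and $l$, and let $t_k=kh$. Let $\Omega:[0,t_l]\to\mathcal L(E)$ be bounded and piecewise continuous, and let $\mathbf c=(c_k)\in\mathcal L(E)^l$. Solve \eqref{mild} with $F(t,x)=\Omega(t)x$ and impulses $\beta_k=c_kx(t_k)$, and write $\beta(\Omega,\mathbf c)=(\beta_1,\dots,\beta_l)$. By Lemma \ref{Gr} and induction on $k$, this vector is continuous in $\mathbf c$. It is also continuous under bounded almost everywhere convergence of $\Omega$.

\begin{lemma}\label{fast}
Let $Z_1,\dots,Z_l\in\mathcal L(E)$, $I_k=(t_k-\delta,t_k]$ and $\Omega_\delta=\Omega+\delta^{-\mu}\sum_k1_{I_k}Z_k$. Put $\hat c_k=c_k\ML_{\mu,1}(Z_k)$. Then $\beta(\Omega_\delta,\mathbf c)\to\beta(\Omega,\hat{\mathbf c})$ as $\delta\to0^+$.
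\end{lemma}
\begin{proof}
Let $x_\delta$ and $\hat x$ be the two solutions, with impulses $\beta^\delta_k$ and $\hat\beta_k$. We show by induction that $x_\delta$ is bounded on $I_k$ uniformly in small $\delta$, and that $\beta^\delta_k\to\hat\beta_k$. Assume this for all $i<k$. For $t\le t_k$ put
\[
R_\delta(t)=\sum_{0<t_i<t}S_A(t-t_i)(\beta_i^\delta-\hat\beta_i)+\sum_{1\le i<k}\big(K_A*(\delta^{-\mu}1_{I_i}Z_ix_\delta)\big)(t).
\]
The functions $\delta^{-\mu}1_{I_i}Z_ix_\delta$ have $L^1$ norm $O(\delta^{1-\mu})$, which tends to zero because $\mu<1$. Hence $R_\delta\to0$ in $L^1(0,t_k)$ and uniformly on $[t_k-3h/4,t_k]$. By Lemma \ref{Gr}, the solution of $y_\delta=R_\delta+K_A*(\Omega y_\delta)$ tends to zero uniformly on $[t_k-h/2,t_k]$.

The remainder $z_\delta=x_\delta-\hat x-y_\delta$ satisfies
\[
z_\delta=K_A*(\delta^{-\mu}1_{I_k}Z_kx_\delta+\Omega z_\delta)
\]
on $(0,t_k]$, so it vanishes before $I_k$. For $0\le\tau\le1$ put $v_\delta(\tau)=x_\delta(t_k-\delta+\delta\tau)$. Then, with uniform error terms,
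\begin{multline*}
v_\delta(\tau)=\hat x(t_k)+o(1)\\
+\int_0^\tau(\tau-s)^{\mu-1}\ML_{\mu,\mu}\big(-\delta^\mu(\tau-s)^\mu A\big)\big(Z_k+O(\delta^\mu)\big)v_\delta(s)\,ds .
\end{multline*}
The operators $\ML_{\mu,\mu}(\cdots)$ have norm at most $1/\Gamma(\mu)$ and converge strongly to $I/\Gamma(\mu)$. So the Neumann series for $v_\delta$ has a convergent majorant independent of $\delta$, and its terms converge. Hence $v_\delta$ is uniformly bounded and $v_\delta(1)\to\ML_{\mu,1}(Z_k)\hat x(t_k)$. Multiplying by $c_k$ completes the induction.
\end{proof}

\begin{theorem}\label{T3}
Let $\dim E\ge2$. Then $(a,b)$ is admissible for the class of all $g$ satisfying $A(4)$ if and only if $\max(a,b)\Sigma_+\le1$. In that case \eqref{est} holds.

Moreover, let $E=\R^2$, $A=\omega I$ and $b\Sigma_+>1$, and let $J$ be the rotation by a right angle. There is a continuous $h$-periodic real function $\vartheta$ such that the system with
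\[
F(t,x)=\vartheta(t)Jx,\qquad t_k=kh,\qquad\phi_k(y,z)=-bz
\]
has $\limsup\|x(t_k)\|^{1/k}>1$ for every $x_0\ne0$.
\end{theorem}
\begin{proof}
\step{1}{Sufficiency, in any dimension.}
In \eqref{diff} we have $\langle w,u\rangle\le0$ and $\|w\|\le\ell\|u\|$ for some $\ell$. As in \cite{RS}, we shift $A$ by a constant $C>0$. By \eqref{res},
\[
u(t)=\sum_{0\le t_i<t}S_{A+C}(t-t_i)\beta_i+\big(K_{A+C}*(w+Cu)\big)(t).
\]
Here $\|w+Cu\|\le(C+\varepsilon)\|u\|$ with $\varepsilon=\sqrt{C^2+\ell^2}-C$. Hence
\[
\|u(t)\|\le\sum_{0\le t_i<t}S_{\omega+C}(t-t_i)\|\beta_i\|+(C+\varepsilon)(K_{\omega+C}*\|u\|)(t).
\]
By \eqref{res}, $v(t)=\sum_{0\le t_i<t}S_{\omega-\varepsilon}(t-t_i)\|\beta_i\|$ solves the corresponding equation. Lemma \ref{Gr}, applied to $(\|u\|-v)^+$, gives $\|u\|\le v$. Letting $C\to\infty$, we obtain
\begin{equation}\label{kato}
\|u(t)\|\le\sum_{0\le t_i<t}S_\omega(t-t_i)\|\beta_i\| .
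\end{equation}
Put $\bar c=\max(a,b)$, so that $\|\beta_k\|\le\bar c\|u(t_k)\|$. By induction, $\|u\|$ is dominated by the scalar solution with operator $\omega$, $g=0$, initial value $\|\beta_0\|$ and impulses $\phi_k(y,z)=\bar cy$. If $\bar c\,\Sigma_+\le1$, Theorem \ref{T1} for the pair $(\bar c,0)$ gives \eqref{est}.

\step{2}{Reversal of the impulses.}
If $a\Sigma_+>1$, Theorem \ref{T1}(ii) applies. So let $b\Sigma_+>1$. By the same theorem for the pair $(b,0)$, we can fix $x_0$ such that the vectors $X_k=P_k^b(A)x_0$ are unbounded.

Fix $l$ and put $\mathbf c^0=(-bI,\dots,-bI)$. Let $\mathcal S$ be the set of step functions $\Omega$ with skew-adjoint values. Let $\mathcal X$ be the closure of $\{\beta(\Omega,\mathbf c^0):\Omega\in\mathcal S\}$ in $E^l$, and let
\[
\mathcal C=\{\mathbf c:\beta(\Omega,\mathbf c)\in\mathcal X\text{ for all }\Omega\in\mathcal S\}.
\]
The set $\mathcal C$ is closed and contains $\mathbf c^0$. By Lemma \ref{fast}, it is invariant under $(c_k)\mapsto(c_k\ML_{\mu,1}(Z_k))$ for skew-adjoint $Z_k$. Since
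\[
\ML_{\mu,1}\big(\Gamma(1+\mu)Z/n\big)^n=\big(I+Z/n+O(n^{-2})\big)^n\to e^Z,
\]
it contains $(-be^{Z_k})_k$ for all bounded skew-adjoint $Z_k$.

Choose a plane containing $X_k$. Let $J_k$ be the rotation by a right angle on this plane and zero on its orthogonal complement. For $c_k=-be^{\pi J_k}$ we have $c_kX_k=bX_k$. So $\beta(0,\mathbf c)=(bX_k)_k$ by induction, and this vector lies in $\mathcal X$.

Consequently, for the impulses $\phi_k(y,z)=-bz$ and a suitable $\Omega\in\mathcal S$, the values $x(t_k)$, $k\le l$, are as close as we wish to $-X_k$. By approximation, $\Omega$ may be taken continuous, bounded and skew-adjoint on $[0,\infty)$. Then $A(4)$ holds and $\tilde x=0$ is a solution. Since $l$ is arbitrary, $(a,b)$ is not admissible.

\step{3}{A single periodic system.}
Let $E=\R^2=\mathbb C$, $J=\mathrm i$, $A=\omega I$ and $x_0=1$. In Step 2 we may restrict $\mathcal S$ to $h$-periodic real multiples of $J$, and take all $Z_k$ equal to one real multiple of $J$. Letting $l\to\infty$ gives continuous $h$-periodic functions $\vartheta_n$ whose solutions satisfy $x_n(t_k)\to-P_k^b(\omega)$ for every $k$.

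Let $\Phi_n(\zeta)=\sum_{k\ge1}x_n(t_k)\zeta^k$, and let $D_n$ be the same series for the solution without impulses. By periodicity and complex linearity,
\[
\Phi_n=D_n(1-b\Phi_n)
\]
as formal series. Together with \eqref{gen}, this shows that $D_n\to-G_\omega$ coefficientwise. By \eqref{kato} the coefficients of $D_n$ are bounded by $S_\omega(h)$, so the convergence is locally uniform in the unit disc.

The function $1-bG_\omega$ has a zero in $(0,1)$. By Hurwitz's theorem, $1+bD_n$ has a zero in the disc for large $n$. This zero is a pole of $\Phi_n=D_n/(1+bD_n)$. So $\Phi_n$ has radius of convergence less than $1$, and $\vartheta=\vartheta_n$ is as required. Other initial values follow by complex linearity.
\end{proof}

\section{Observation}

The estimate \eqref{est} also controls the solution between impulses. Each proof above reduces to a linear equation of the form \eqref{diff}, for $u$ or for a majorant of $\|u\|$. For $t\in(t_k,t_{k+1}]$ and $k\ge1$, split its solution into the response to $\beta_k$ and the rest. The response is bounded by \eqref{kato}. The rest is bounded by \eqref{est}, with $t$ taken as the $k$-th impulse time. Hence
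\[
\|x(t)-\tilde x(t)\|\le S_\omega(h)\big(1+\max(a,b)S_\omega(t-t_k)\big)\|x_0-\tilde x_0\| .
\]

For $\mu=1$ the sums become $\Sigma_\pm=1/(e^{\omega h}\mp1)$, so \eqref{rect} becomes \eqref{classical}. That condition suffices in every dimension. The reduction in Theorem \ref{T3} is therefore caused by the memory, and it occurs for every $\mu<1$. By \eqref{finite} it leaves only the pair $(0,0)$, unless $\nu=0$ and $\omega>0$.

The scalar problem with state-dependent $g$ is not settled here when $0<\nu<1$, or when $\nu=1$ and $\omega>0$. In those cases Theorem \ref{T1}(ii) and Step 1 of Theorem \ref{T3} show that the admissible set lies between the square and the rectangle. We do not know whether it equals the rectangle.

\section{Example}

\begin{example}
Let $E=L^2(0,\pi)$ and let $-A$ be the Dirichlet Laplacian, so that $\omega=1$. Take $\mu=1/2$, $\nu=0$, $g=g(t)$ and $\phi_k(y,z)=a\arctan y-b\tanh z$. Inverting the transform $1/(\sqrt s+1)$ gives $d\rho_1=\pi^{-1}\sqrt r\,(1+r)^{-1}dr$. Hence
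\[
\Sigma_\pm=\frac1\pi\int_0^\infty\frac{\sqrt r\,dr}{(1+r)(e^{hr}\mp1)} .
\]
As $h\to0$, dominated convergence gives
\[
\frac1{\Sigma_+}\sim h,\qquad\frac1{\Sigma_-}\sim\frac{\sqrt{\pi h}}{\eta(1/2)}\approx2.93\sqrt h .
\]
Theorem \ref{T1} thus allows $a$ up to about $h$ and, at the same time, $b$ up to about $2.93\sqrt h$. Corollary \ref{C1} covers the quasi solutions only for $a+b$ up to about $h$.
\end{example}

\begin{example}
Let $\nu=1$, $A=0$ and $t_k=kh$, and consider
\[
x(t)=x_0-b\sum_{0<kh<t}x(kh)+\frac1{\Gamma(\mu)}\int_0^t(t-s)^{\mu-1}F(s,x(s))\,ds .
\]
Each impulse multiplies the state by $1-b$. In $\R$, for $0\le b\le2$ and every $F$ satisfying $A(4)$, Step 3 of Theorem \ref{T2} gives $|x(t)-\tilde x(t)|\le|x_0-\tilde x_0|$ for all $t$.

In $\R^2$, for every $b>0$, $h>0$ and $0<\mu<1$, Theorem \ref{T3} gives a periodic field $F(t,x)=\vartheta(t)Jx$ for which every nonzero solution grows exponentially along a sequence of times. Without the impulses the same equation is nonexpansive, by \eqref{kato}. The field is the diagonal of the mixed monotone function $g(t,y,z)=(\vartheta(t)J)^+y-(\vartheta(t)J)^-z$, where positive and negative parts are taken entrywise. The instability occurs even for $b=1$, when each impulse resets the state to zero.
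\end{example}

\end{document}
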